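\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\bullet$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Bcap}{B_{\mathrm{cap}}}
\newcommand{\vx}[1]{\mathsf{#1}}

\begin{document}
\title{Stabilizability of Planar Control Systems with Feedback from Energy Harvesting Sensors Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
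This paper asks whether one can decide if some causal transmission policy stabilizes, in mean square, a linear plant whose loop is closed by an energy harvesting sensor. For scalar plants, it is enough to test a greedy policy. We prove that for plants of dimension two, the question is equivalent to the halting problem. This holds for one fixed pair of invertible rational $2\times2$ matrices, a lossless channel, a battery that holds one transmission, and a Markov source with a fixed transition graph. Only one parameter in the transition probabilities varies. It follows that no finite system of matrix inequalities in the data characterizes stabilizability, that the critical battery capacity is not computable, and that the memory needed by a stabilizing policy that does not observe the plant has no computable bound. The result concerns exact stabilizability. It does not address approximation of the optimal decay rate, or a prescribed positive loss probability.
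\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy cannot close a feedback loop in every time slot. Before tuning a transmission policy, its designer needs to know whether the source and the battery allow any policy to stabilize the plant.

Work on such sensors has produced optimal policies for estimation and control costs \cite{Nayyar,Knorn} and sufficient conditions for stability \cite{Knorn,Cai}. Watkins, Gatsis, Nowzari and Pappas \cite{Watkins} gave an exact semidefinite test for any \emph{fixed} memoryless policy, by writing the closed loop as a Markov jump linear system (MJLS). For scalar plants they showed that only the greedy policy has to be tested, which also yields the critical battery capacity \cite{WatkinsCDC}. They then exhibited a planar plant for which greedy transmission fails and a dwell time policy succeeds. This leaves open whether a richer class of policies, or a larger program, gives a complete test beyond dimension one.

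\emph{The main contribution here} is a negative answer in the first open dimension. Mean-square stabilizability is undecidable for one fixed planar plant over a lossless channel. The stabilizable instances in the reduction need only a finite automaton that watches the source. The other instances cannot be stabilized even by a sensor that knows the whole history of the plant.

The closest earlier results concern products of matrices. Starting from the undecidability of mortality for $3\times3$ matrices \cite{Paterson}, impossibility results are known for the lower spectral radius \cite{TB} and for stabilization by switching \cite{JM}. For pairs of matrices, mortality is undecidable in dimension $15$ \cite{Neary} and decidable in dimension two \cite{BB}. The undecidability proofs for boundedness under arbitrary switching use larger dimensions still \cite{BT,BC,CT}. In the plane, stability under arbitrary switching is known not to be semialgebraic \cite{Kozyakin}, and undecidability is known for piecewise affine maps \cite{BBKPT}, whose dynamics can test the state directly. To our knowledge, no stability or stabilizability problem for products of $2\times2$ real matrices was previously known to be undecidable.

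The proof borrows three ideas. The encoding of a computation in one integer is due to Minsky \cite{Minsky} and Conway \cite{Conway}. Replacing a test by a claim that may be challenged is standard in games \cite{BBR,NPR}. Completing arbitrary matrices to a family that preserves a mean square is a device from quantum automata \cite{Yak}. The new ingredients are a quadratic challenge that costs a truthful player exactly nothing, and a way to enforce a protocol through a source that never sees the sensor's actions and cannot compel a transmission.

\paragraph*{\textbf{Organization}}
Section \ref{sec:problem} gives the model and Section \ref{sec:main} the results. Section \ref{sec:stop} encodes a counter machine in a planar stopping problem. Section \ref{sec:real} realizes that problem with an energy source. Section \ref{sec:concl} concludes, and the longer proofs are in the appendix.

\paragraph*{\textbf{Notation}}
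We write $|\cdot|$ for the Euclidean norm, $\Cone$ for the closed nonnegative quadrant, and $\SL(R)$ for the $2\times2$ matrices over $R$ with determinant one. The slope of a vector $x$ is $x_2/x_1$. A \emph{form} is a quadratic form on the plane. The symbols $c$ and $\bar c$ denote positive constants that may change between lines. We abbreviate recursively enumerable as r.e.

\section{Problem Statement}\label{sec:problem}

\subsection{Plant, Channel, Source and Battery}
We use the model of \cite{Watkins}. The plant is
\begin{equation}
x(t+1)=\begin{cases}A_cx(t)+\omega(t),&\gamma(t)=1,\\ A_ox(t)+\omega(t),&\gamma(t)=0,\end{cases}
\end{equation}
where the disturbances are i.i.d.\ with mean zero and finite second moment matrix $W\succ0$. The sensor spends an integer energy $\mathcal E(t)$. If $\mathcal E(t)\ge\bar\varepsilon$, the loop closes ($\gamma(t)=1$) with probability $\lambda$. Otherwise it stays open.

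The harvest is $H(t)=h(L(t))$, where $\{L(t)\}$ is a finite Markov chain with transition matrix $\mathcal L$. The battery obeys $0\le\mathcal E(t)\le B(t)+H(t)$ and
\begin{equation}
B(t+1)=\min\{B(t)+H(t)-\mathcal E(t),\,\Bcap\}.
\end{equation}
The source, the channel, the disturbances and $x(0)$ are independent. The tuple $(A_c,A_o,h,\mathcal L,\lambda,\bar\varepsilon,\Bcap)$ is an \emph{energy harvesting control system} (EHCS). We write $\Phi(t,s)$ for the product of the plant matrices applied from time $s$ to time $t$.

\subsection{Transmission Policies}
A \emph{causal policy} draws $\mathcal E(t)$ as a function of $(x,B,L)$ up to time $t$ and of all past actions and closures. A \emph{$q$-state policy} has an internal state with $q$ values and a fixed initial value. It draws $\mathcal E(t)$ and its next internal state as a function of $B(t)$, $L(t)$ and its current internal state only. The memoryless policies of \cite{Watkins}, which include the greedy and dwell time policies, are $2$-state policies.

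\subsection{Stabilizability}
\begin{defn}
An EHCS is \emph{stabilizable} if there are a causal policy and constants $\alpha\ge1$, $\xi\in(0,1)$, $M\ge0$ such that
\begin{equation}\label{eq:stab}
\E|x(t)|^2\le\alpha\xi^t\,\E|x(0)|^2+M\Tr(W)
\end{equation}
for all $t$, all square integrable $x(0)$, and all $B(0)$ and $L(0)$. The \emph{critical battery capacity} is the least $\Bcap$ for which this holds, or $\infty$ if there is none.
\end{defn}

The problem is to decide, from rational data, whether an EHCS is stabilizable.

\section{Undecidability of Stabilizability}\label{sec:main}

Stabilizability always has a finite certificate, in any dimension.

\begin{prop}[Finite Certificates]\label{prop:re}
The set of stabilizable EHCS with rational data is r.e.
\end{prop}
\begin{pf} See Appendix \ref{app:re}. \end{pf}

The main result shows that one cannot know when to stop searching for the certificate.

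\begin{theorem}[A Universal Planar EHCS]\label{thm:main}
There exist an r.e.-complete set $\K$ of positive integers and a family of EHCS, indexed by $\zeta\in(0,1]$, with the following data.
\begin{itemize}
\item The matrices $A_c,A_o\in\Q^{2\times2}$ are fixed and invertible, $A_c$ is Schur stable, and $\bar\varepsilon=\Bcap=2$.
\item The function $h$ is fixed and takes values in $\{0,1,2,4\}$.
\item The matrices $\mathcal L_\zeta$ are irreducible and share one transition graph. Their entries are rational polynomials in $\zeta$ of degree at most two.
\end{itemize}
For each integer $k\ge1$, the member with $\zeta=3^{-8k}$ satisfies:
\begin{enumerate}
\item[(i)] If $k\in\K$, a deterministic finite-state policy that reads only $L(t)$ stabilizes it for $\lambda=1$, and for all $\lambda$ in a neighborhood of $1$ that depends on $k$.
\item[(ii)] If $k\notin\K$, no causal policy stabilizes it, for any $\lambda$.
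\end{enumerate}
\end{theorem}

Sections \ref{sec:stop} and \ref{sec:real} construct the family, and Appendix \ref{app:main} completes the proof.

\begin{cor}[Limits of Policy and Battery Design]\label{cor:main}
For this family with $\lambda=1$:
\begin{enumerate}
\item[(a)] Stabilizability for rational $\zeta$ is r.e.-complete.
\item[(b)] The set of stabilizable $\zeta$ is not semialgebraic. So no finite system of linear, bilinear or polynomial matrix inequalities in the data and auxiliary variables describes it.
\item[(c)] The critical battery capacity is not computable.
\item[(d)] For each $q$, only finitely many instances $k\in\K$ are stabilized by a $q$-state policy. No computable function of $k$ bounds the number of states needed for $k\in\K$.
\end{enumerate}
It is also undecidable whether some $\lambda<1$ makes a given member stabilizable.
\end{cor}
\begin{pf}
Part (a) and the last sentence follow from Theorem \ref{thm:main} and Proposition \ref{prop:re}. A semialgebraic subset of the line is a finite union of intervals, so it contains $3^{-8k}$ for finitely many $k$ or for all but finitely many. The set $\K$ and its complement are both infinite. With the Tarski--Seidenberg theorem \cite{BPR}, this gives (b). A larger battery can imitate a smaller one, so the critical capacity is at most $2$ exactly when $k\in\K$. This gives (c).

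A $q$-state policy is a finite list of probabilities. Its closed loop is stable exactly when strict Lyapunov inequalities on the reachable modes of a MJLS are feasible \cite{Watkins,Costa}. So the set of $\zeta$ admitting such a policy is semialgebraic, and membership is decidable given $q$. This set omits $3^{-8k}$ for every $k\notin\K$, so it contains only finitely many of these points. A computable bound on $q$ would decide $\K$. This gives (d).
\end{pf}

\begin{remark}[Scope]
The reduction works at the stability boundary, and its stabilizable instances may decay extremely slowly. It does not exclude algorithms that approximate the optimal decay rate. Because the neighborhood in (i) depends on $k$, it also does not settle the problem for a prescribed $\lambda<1$.
\end{remark}

\section{A Planar Stopping Problem}\label{sec:stop}

Here a vector $y\in\Cone$ moves along a graph by diagonal matrices, and the ratio $y_1/y_2$ stores two counters. Chance proposes the moves, right or wrong, and the player chooses only when to stop. The player will be able to gain exactly when a machine halts.

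\subsection{The Machine}
There is a two-counter machine whose set of eventually halting configurations is r.e.-complete \cite{Minsky}. Following \cite{Conway}, give each instruction $i$ its own prime $p_i\ge5$, and encode a configuration as $p_i2^a3^b$. Let $m=6\prod_ip_i$. A step multiplies the code by a rational $\rho_r$ that depends only on its residue $r\in\{1,\dots,m\}$ modulo $m$. The denominator of $\rho_r$ divides both $r$ and $m$.

Call $r$ \emph{halting} if the prime of the halting instruction divides it. Set $\rho_r=1$ for residues at which no step is defined. Multiplying every $\rho_r$ by one integer congruent to $1$ modulo $m$ changes no residue along any orbit, so we may assume $\rho_r\ge2$. Let $\K$ be the set of $k\ge1$ whose orbit under this iteration meets a halting residue. Then $\K$ is r.e.-complete.

\subsection{The Graph}
Let $\Theta=3^8$. For $D\in\{\Theta,4\Theta\}$, let $\bar D$ be the other element. The vertices are $\vx{home}$, $\vx{start}$, and $\vx{test}_D$, $\vx{halt}_D$, $\vx{check}_D$, $\vx{loop}_{D,r}$ for all $D$ and $r$. Each edge $e$ has a multiplier $a_e$, and parallel edges are allowed.
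\begin{itemize}
\item $\vx{home}$ has self-loops with multipliers $4$ and $1/9$, and an edge to $\vx{start}$ with multiplier $4$.
\item \emph{Program edges.} For each $D$ and $r$, let $v^*$ be $\vx{halt}_{\bar D}$ if $r$ is halting and $\vx{test}_{\bar D}$ otherwise. There are edges from $\vx{test}_D$ to $\vx{loop}_{D,r}$ and to $v^*$, with multiplier $(\bar D^{\rho_r}/D)^r$. There are edges from $\vx{loop}_{D,r}$ to itself and to $v^*$, with multiplier $(\bar D^{\rho_r}/D)^m$. The vertex $\vx{start}$ has a copy of each program edge leaving $\vx{test}_\Theta$.
\item \emph{Challenges.} Both $\vx{test}_D$ and $\vx{halt}_D$ have an edge to $\vx{check}_D$ with multiplier $D$. The vertex $\vx{check}_D$ has a self-loop with multiplier $1/D$.
\end{itemize}
Every multiplier is the square of a rational and differs from $1$.

Fix an input $k$. The \emph{value} of a path of program edges from $\vx{start}$ is $\Theta^k$ times the product of its multipliers. A visit to $\vx{test}_D$ or $\vx{halt}_D$ is \emph{correct} if the value there is an integer power of $D$. A path is \emph{sound} if all such visits before its last vertex are correct.

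From a correct visit with value $D^n$ (or from $\vx{start}$, with $D=\Theta$ and $n=k$), the next visit has value
\begin{equation}\label{eq:phase}
D^{n-d}\bar D^{\rho_rd}=\bar D^{\,n+(\rho_r-1)d}\,4^{\pm(n-d)},
\end{equation}
where $r$ is any residue and $d\in\{r,r+m,r+2m,\dots\}$. This visit is correct exactly when $d=n$. Then $r$ is the residue of $n$ and the value is $\bar D^{\rho_rn}$. Since $\rho_r\ge2$, we obtain two facts.
\begin{enumerate}
\item[(F1)] $k\in\K$ if and only if some sound path ends with a correct visit to a $\vx{halt}$ vertex.
\item[(F2)] If a sound path ends with an incorrect visit to $\vx{test}_D$ or $\vx{halt}_D$, its value is $D^p4^q$ for integers with $1\le|q|\le p$.
\end{enumerate}

\subsection{The Costs}
Let $\sigma>0$ be a small rational, let $\eta=\sigma^2\sum_e(a_e^2+1)$, and let $\zeta\in(0,1]$. Give each edge the matrix $g_e=\sigma\diag(a_e,1)$, with two exceptions: the factor $\sigma$ is replaced by $\zeta\sigma$ on edges leaving $\vx{start}$, and by $16$ on the $\vx{check}$ self-loops.

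Each vertex has a \emph{baseline} $Q_v$ and a \emph{stopping cost} $T_v$. At the $\vx{check}$ vertices,
\begin{equation}
Q_v=2y_1^2+3y_1y_2-\tfrac14y_2^2,\qquad T_v=Q_v+(y_1-y_2)^2.
\end{equation}
Elsewhere $Q_v=T_v=Q$, where $Q=y_1^2+y_1y_2+y_2^2$. Define a \emph{charge} $\phi_v$, equal to $\eta(\zeta y_1-y_2)^2$ at $\vx{start}$, to $-\sigma^2y_2^2/16$ at the $\vx{halt}$ vertices, and to zero elsewhere. The \emph{running cost} is
\begin{equation}\label{eq:run}
C_v=Q_v+\phi_v-\sum_{e:v\to v'}Q_{v'}\circ g_e .
\end{equation}
A player at $(v,y)$ either stops and pays $T_v(y)$, or pays $C_v(y)$ plus the costs of all successors $(v',g_ey)$. The probabilities of the edges are absorbed in the $g_e$.

Let $\Pos$ be the open cone of forms $ay_1^2+by_1y_2+a'y_2^2$ with $0<b<2\min(a,a')$. These forms are positive definite. At $\vx{check}_D$,
\begin{align*}
T_v&=3y_1^2+y_1y_2+\tfrac34y_2^2,\\
C_v&=2\big(1-\tfrac{256}{D^2}\big)y_1^2+3\big(1-\tfrac{256}{D}\big)y_1y_2+\tfrac{255}4y_2^2,
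\end{align*}
and the self-loop has determinant $256/D<1/16$. At all other vertices, $C_v\to Q$ as $\sigma\to0$. We may therefore fix $\sigma$ so that $\eta\le1/8$ and, for all $v$ and all $\zeta\in[0,1]$,
\begin{equation}\label{eq:inP}
T_v,\quad C_v,\quad T_v-\sum_{e:v\to v'}\det(g_e)\,T_{v'}\ \in\ \Pos .
\end{equation}

Relative to the baseline, the only gain is the negative charge at a $\vx{halt}$ vertex. The next result says that reaching it by an incorrect computation never pays, from any initial vector.

\begin{prop}[No Gain Without Halting]\label{prop:sub}
Let $k\notin\K$ and $\zeta=\Theta^{-k}$. There are Borel functions $U_v$ on $\Cone$, homogeneous of degree two, such that $c|y|^2\le U_v(y)\le T_v(y)$ with $c$ independent of $k$, and
\begin{equation}\label{eq:sub}
U_v(y)\le C_v(y)+\sum_{e:v\to v'}U_{v'}(g_ey).
\end{equation}
\end{prop}
\begin{pf} See Appendix \ref{app:sub}. \end{pf}

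\begin{remark}[The Indefinite Baseline]
If the $\vx{check}$ loop were a contraction, a challenged player could avoid the penalty by never stopping. The loop therefore expands $y_2$. The negative coefficient in the baseline at $\vx{check}$ keeps the running cost positive despite this expansion.
\end{remark}

\section{Realization by an Energy Harvesting Source}\label{sec:real}

The source will run in \emph{rounds}. In each round it draws a \emph{letter}, which offers the sensor a \emph{menu} of one or two matrices. Letters are of three kinds: moves, offers and returns. The constants are chosen in the order $P,\delta,\beta,\Lambda,\mu,N,\Gamma$, and none depends on $\zeta$.

\subsection{Two Tracks in One Plane}
The source cannot see whether the player has stopped, so this bit is stored in the plant state. For a large integer $\Lambda$, define the charts
\begin{equation}
S_1=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad Z=\begin{bmatrix}1&0\\ \Lambda^2&1\end{bmatrix},\quad S_0=ZS_1 .
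\end{equation}
The state $x=\pm S_jy$ with $y\in\Cone$ represents $y$ on \emph{track} $j$. Track $1$ means playing and track $0$ means stopped. The sets $\X_j=\pm S_j\Cone$ consist of the slopes $[-1,1]$ for $j=1$ and $[\Lambda^2-1,\Lambda^2+1]$ for $j=0$.

Give each vertex $v$ a \emph{gate} $v^\circ$, and call vertices and gates \emph{nodes}. Let $P\ne I$ be a positive diagonal matrix in $\SL(\Q)$.
\begin{itemize}
\item Each edge $e:v\to v'$ becomes a \emph{move} from $v$ to $v'^\circ$. It has weight $4\det g_e$ and menu $\{S_1\hat g_eS_1^{-1},\,S_0PS_0^{-1}\}$, where $\hat g_e=g_e/\sqrt{\det g_e}\in\SL(\Q)$. The first matrix is \emph{proper} on track $1$ and the second on track $0$.
\item From $v^\circ$ to $v$ there is an \emph{offer}, with weight $1/4$ and menu $\{I,\,S_0PS_1^{-1}\}$. The identity is proper on both tracks. The second matrix is proper only on track $1$, and using it is called \emph{stopping}.
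\end{itemize}
The menus do not depend on $\zeta$.

For a rational $\delta>0$, the baselines on the two tracks are
\begin{gather*}
Q_{v,1}=Q_v,\qquad Q_{v,0}=T_v\circ P^{-1},\\
Q_{v^\circ,j}=(Q_{v,j}+\delta Q)/4 .
\end{gather*}
The running costs are $C_{v^\circ,j}=\delta Q/4$ and
\begin{equation}\label{eq:run2}
\begin{aligned}
C_{v,1}&=C_v-\delta\sum_{e:v\to v'}Q\circ g_e,\\
C_{v,0}&=T_v\circ P^{-1}-\sum_{e:v\to v'}\det(g_e)\,(T_{v'}+\delta Q\circ P).
\end{aligned}
\end{equation}
By \eqref{eq:inP}, we can fix $P$ near $I$ and $\delta$ small so that all these running costs lie in one compact subset of $\Pos$.

\subsection{Paying Costs by Returning Home}
A cost is paid by sending part of the mean square back to $\vx{home}$, where play starts again. For a rational $\beta>1$, let $d_1=\diag(\beta,1/\beta)$, $d_2=d_1^{-1}$, $d_3=I$, and
\begin{equation}
R_0=\begin{bmatrix}\Lambda&1\\-1&0\end{bmatrix},\qquad R_1=\begin{bmatrix}-\Lambda^2-\Lambda&1\\-1&0\end{bmatrix}.
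\end{equation}
Every node has six \emph{returns} $(i,l)\in\{0,1\}\times\{1,2,3\}$, which lead to $\vx{home}$. The menu of $(i,l)$ consists of the matrices $R_iS_jd_lS_j^{-1}$, proper on track $j=0,1$. For $l=3$, it is the single matrix $R_i$. When $\Lambda>2$, each $R_i$ maps the nonzero vectors of $\X_0\cup\X_1$ into the interior of $\X_1$.

\begin{lem}[Return Weights]\label{lem:weights}
For large $\beta$ and then large $\Lambda$, each node $u$ has weights $w_{u,i,l}$ such that, for $j=0,1$,
\begin{equation}\label{eq:weights}
\sum_{i,l}w_{u,i,l}\,Q(S_1^{-1}R_iS_jd_ly)=C_{u,j}(y).
\end{equation}
They are rational polynomials in $\zeta$ of degree at most two, and $c\le\Lambda^4w_{u,i,l}\le\bar c$ with constants independent of $\Lambda$ and $\zeta$.
\end{lem}
\begin{pf}
Let $f_l(y)$ be the square of the sum of the entries of $d_ly$. After rescaling, $f_1,f_2,f_3$ tend to $y_1^2$, $y_2^2$, $(y_1+y_2)^2$ as $\beta\to\infty$. The strictly positive combinations of these limits form $\Pos$. So for large $\beta$, the $f_l$ are a basis in which all $C_{u,j}$ have coordinates in a compact subset of $(0,\infty)$.

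We have $Q(S_1^{-1}x)=(3x_1^2+x_2^2)/4$. Hence, as $\Lambda\to\infty$, the form $\Lambda^{-4}Q(S_1^{-1}R_iS_jd_ly)$ tends to $\frac34f_l$ if $i=j$, and to $0$ otherwise. Thus \eqref{eq:weights} is a rational $6\times6$ linear system in the unknowns $\Lambda^4w_{u,i,l}$. Its matrix does not depend on $\zeta$ and tends to $\frac34I$. The claims follow.
\end{pf}

\subsection{Menus from Two-Slot Choices}
The basic choice of the sensor will be to spend one transmission now or one slot later. The two resulting products always differ by the same commutator. We therefore split each menu into two choices whose traces are prescribed.

\begin{lem}[Factorization]\label{lem:factor}
Let $\Lambda$ be large. For all large rational $\mu$, every two-element menu $\{M,M'\}$, listed with a matrix that keeps or uses the chart $S_1$ first, has $K_1,K_2\in\SL(\Q)$ with
\[
M'=MK_2K_1,\qquad \Tr K_1=-\Tr K_2=\mu+\mu^{-1},
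\]
and $|K_ix|\ge c\mu|x|$ on $\X_0\cup\X_1$. Here $c$ is independent of $\mu$.
\end{lem}
\begin{pf} See Appendix \ref{app:factor}. \end{pf}

We call $MK_1$ and $MK_2$ the \emph{spurious} options. We also add at each node a \emph{damped} copy of the return $(0,3)$, which will carry the probability not used by the other letters. The \emph{scale} $s$ of a letter is $\Gamma^{-1}$ for damped returns and $1$ otherwise.

\begin{lem}[Harvest Words]\label{lem:words}
Let $\mu$ be the square of an integer $\nu\ge2$, and let $\bar\varepsilon=\Bcap=2$. There are $F_o,F_c\in\SL(\Q)$, and for each letter a word of harvests in $\{0,1,2,4\}$ ending in $4$, with the following properties for every $\Gamma>1$ and
\begin{equation}\label{eq:plant}
A_o=\Gamma F_o,\qquad A_c=\Gamma^{-2}F_c .
\end{equation}
\begin{enumerate}
\item[(a)] With $\lambda=1$ and a full battery, the sensor can realize $\pm sM$ over the word for any $M$ in the menu. It spends only $0$ or $2$ in each slot and ends with a full battery.
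\item[(b)] For any initial battery level, actions and losses, the product over the word has one of two forms. Either it is $\pm sM$, with $M$ in the menu or spurious. Or it is $s\Gamma^{3p}Y$, with $p\ge1$ and $Y$ in a finite subset of $\SL(\Q)$ that does not depend on $\Gamma$.
\end{enumerate}
\end{lem}
\begin{pf} See Appendix \ref{app:words}. \end{pf}

\subsection{The Source}
A latent state is a letter together with a position in its word, and $h$ is the harvest at that position. The source runs through the word and then draws a letter leaving the node it has reached.

The moves or the offer at a node have total weight at most $1/4$. So for large $\Lambda$, the total weight $w_u$ of the undamped letters at $u$ is at most $1/2$. Give the damped return the probability $\pi_u=(1-w_u)/(1-\Gamma^{-2})$. Give the undamped return $(0,3)$ the probability $w_{u,0,3}-\Gamma^{-2}\pi_u$. Every other letter has its weight as its probability.

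These numbers sum to one and are positive for large $\Gamma$. For functions homogeneous of degree two, the two copies of $(0,3)$ together act with weight exactly $w_{u,0,3}$. Every node is reachable from $\vx{home}$ and returns to it, so the chain is irreducible. For a large integer $\Gamma$, the matrix $A_c$ is rational and Schur stable. This defines the family of Theorem \ref{thm:main}.

\begin{prop}[No Deviation Pays]\label{prop:dev}
For large $\Lambda$, then large $\mu$, then large $\Gamma$, the following holds for every $k\notin\K$, with $\zeta=\Theta^{-k}$. There is a function $V$ with $c|x|^2\le V(x,u)\le\bar c|x|^2$ such that, under every causal policy, $V(\Phi(t,0)x(0),u)$ is a submartingale along the starting times $t$ and nodes $u$ of the rounds.
\end{prop}
\begin{pf} See Appendix \ref{app:dev}. \end{pf}

\section{Conclusions and Future Work}\label{sec:concl}

Exact stabilizability tests for energy harvesting control systems stop at dimension one. In the plane, one fixed plant and a battery holding one transmission already pose the halting problem, and stabilizing policies that do not observe the plant can need uncomputably many states.

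The source constructed here is large and highly structured, and the construction depends on exact cancellations of cost. It remains to determine whether the planar problem is decidable for i.i.d.\ harvests, or for a prescribed reception probability $\lambda<1$.

\begin{thebibliography}{99}
\bibitem{Nayyar} A.~Nayyar, T.~Ba\c{s}ar, D.~Teneketzis, and V.~V. Veeravalli, ``Optimal strategies for communication and remote estimation with an energy harvesting sensor,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{Knorn} S.~Knorn and S.~Dey, ``Optimal energy allocation for linear control with packet loss under energy harvesting constraints,'' \emph{Automatica}, vol.~77, 2017.
\bibitem{Cai} S.~Cai and V.~K.~N. Lau, ``MIMO precoding for networked control systems with energy harvesting sensors,'' arXiv:1605.00110, 2016.
\bibitem{Watkins} N.~J. Watkins, K.~Gatsis, C.~Nowzari, and G.~J. Pappas, ``Stability of control systems with feedback from energy harvesting sensors,'' arXiv:1712.02847, 2017.
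\bibitem{WatkinsCDC} N.~J. Watkins, K.~Gatsis, C.~Nowzari, and G.~J. Pappas, ``Battery management for control systems with energy harvesting sensors,'' in \emph{Proc. IEEE CDC}, 2017.
\bibitem{Paterson} M.~S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Stud. Appl. Math.}, vol.~49, 1970.
\bibitem{TB} J.~N. Tsitsiklis and V.~D. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate,'' \emph{Math. Control Signals Syst.}, vol.~10, 1997.
\bibitem{JM} R.~M. Jungers and P.~Mason, ``On feedback stabilization of linear switched systems via switching signal control,'' \emph{SIAM J. Control Optim.}, vol.~55, 2017.
\bibitem{Neary} T.~Neary, ``Undecidability in binary tag systems and the Post correspondence problem for five pairs of words,'' in \emph{Proc. STACS}, 2015.
\bibitem{BB} O.~Bournez and M.~Branicky, ``The mortality problem for matrices of low dimensions,'' \emph{Theory Comput. Syst.}, vol.~35, 2002.
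\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Syst. Control Lett.}, vol.~41, 2000.
\bibitem{BC} V.~D. Blondel and V.~Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol.~36, 2003.
\bibitem{CT} ``Uniform stability of continuous-time switched linear systems is undecidable,'' arXiv:2612.44214.
\bibitem{Kozyakin} V.~S. Kozyakin, ``Algebraic unsolvability of problem of absolute stability of desynchronized systems,'' \emph{Autom. Remote Control}, vol.~51, 1990.
\bibitem{BBKPT} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~255, 2001.
\bibitem{Minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
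\bibitem{Conway} J.~H. Conway, ``Unpredictable iterations,'' in \emph{Proc. Number Theory Conf.}, Boulder, 1972.
\bibitem{BBR} T.~Brihaye, V.~Bruy\`ere, and J.-F. Raskin, ``On optimal timed strategies,'' in \emph{Proc. FORMATS}, 2005.
\bibitem{NPR} R.~Niskanen, I.~Potapov, and J.~Reichert, ``Undecidability of two-dimensional robot games,'' in \emph{Proc. MFCS}, 2016.
\bibitem{Yak} A.~Yakary{\i}lmaz, ``Public qubits versus private coins,'' in \emph{Proc. Workshop on Quantum and Classical Complexity}, 2013.
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{Costa} O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\end{thebibliography}

\appendix

\subsection{Proof of Proposition \ref{prop:re}}\label{app:re}
Let $x(0)$ be deterministic and $z(t)=\Phi(t,0)x(0)$. Under any policy, $\E|x(t)-z(t)|^2$ has a bound that depends on $t$ but not on $x(0)$. So \eqref{eq:stab} implies
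\begin{equation}\label{eq:z}
\E|z(t)|^2\le2\alpha\xi^t|x(0)|^2+b_t,
\end{equation}
with $b_t$ independent of $x(0)$.

A \emph{$T$-step tree} is a feasible deterministic rule for $T$ slots that reads only the source and past closures. There are finitely many. Consider the following statement: for all $B(0)$, $L(0)$ and all unit vectors $x(0)$, some $T$-step tree gives $\E|z(T)|^2\le1/2$. For each $T$, this is decidable \cite{BPR}. We show that it holds for some $T$ exactly when the EHCS is stabilizable.

Once $x(0)$, the disturbances and its own randomization are fixed, a causal policy is a tree. So the best tree satisfies \eqref{eq:z}. Take $T$ with $2\alpha\xi^T\le1/2$, and let $|x(0)|\to\infty$ along a ray. This gives the statement.

Conversely, select such a tree every $T$ slots, according to the direction of $x$. Within a block, the switching is independent of that block's disturbances. Hence $\E|x((p+1)T)|^2\le\frac12\E|x(pT)|^2+\bar c\Tr(W)$, which gives \eqref{eq:stab}. \hfill$\bullet$

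\subsection{Proof of Proposition \ref{prop:sub}}\label{app:sub}
\emph{An arithmetic gap.} We claim that for $D\in\{\Theta,4\Theta\}$ and integers $1\le|q|\le p$ and $t\ge0$,
\begin{equation}\label{eq:gap}
16^t\,|D^{p-t}4^q-1|\ge1/2 .
\end{equation}
This is clear unless $f=D^{p-t}4^q$ lies in $(1/2,2)$. In that case $p-t$ and $q$ have opposite signs, so $f$ is a quotient of $D^{|p-t|}$ and $4^{|q|}$. These integers are distinct, since only one is divisible by $3$. Both are at most $2\cdot4^p$, so $|f-1|\ge4^{-p}/2$. Also $64^{|p-t|}\le D^{|p-t|}\le8^p$, so $t\ge p/2$. This proves \eqref{eq:gap}.

\emph{The check vertices.} At $v=\vx{check}_D$, let $U_v=Q_v+J_D$, where
\[
J_D(y)=\inf_{t\in\Z_{\ge0}}256^t(D^{-t}y_1-y_2)^2 .
\]
Taking $t=0$ gives $U_v\le T_v$. For the self-loop $g$, we have $J_D\le J_D\circ g$, which is \eqref{eq:sub}. Telescoping \eqref{eq:run} gives
\[
U_v(y)=\inf_t\Big[\sum_{i<t}C_v(g^iy)+T_v(g^ty)\Big].
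\]
So $U_v\ge\min(C_v,T_v)\ge c|y|^2$.

\emph{The other vertices.} Let $U_v=Q-G_v$, with $G_v=0$ at $\vx{home}$ and $\vx{start}$. Elsewhere, let $O_v$ be the set of values of sound paths ending at $v$, and put
\[
G_v(y)=\min\Big\{\frac{\sigma^2y_2^2}8,\ \inf_{z\in O_v}(y_1-zy_2)^2\Big\},
\]
with $\inf\emptyset=\infty$. Then $c|y|^2\le U_v\le T_v$. By \eqref{eq:run}, inequality \eqref{eq:sub} is equivalent to
\begin{equation}\label{eq:G}
\sum_{e}G_{v'}(g_ey)-\phi_v(y)-J_D(g^*y)\le G_v(y).
\end{equation}
The sum is over the program edges leaving $v$. The last term on the left appears only if $v$ has a challenge edge, whose matrix is $g^*=\sigma\diag(D,1)$.

At $\vx{home}$, both sides of \eqref{eq:G} vanish. At $\vx{start}$, each $a_e\Theta^k$ lies in $O_{v'}$. So the sum is at most $\eta\zeta^2(y_1-\Theta^ky_2)^2=\phi_v(y)$, as required.

At any remaining vertex, the first two terms of \eqref{eq:G} total at most
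\begin{equation}\label{eq:cap}
\eta\sigma^2y_2^2/8+\sigma^2y_2^2/16\le\sigma^2y_2^2/8 .
\end{equation}
It remains to fix $z\in O_v$, put $\Delta=y_1-zy_2$, and bound the left side of \eqref{eq:G} by $\Delta^2$.

Suppose that $v$ is a $\vx{loop}$ vertex, or that the visit with value $z$ is correct. By (F1), $v$ is not a $\vx{halt}$ vertex, so $\phi_v=0$. Each $a_ez$ lies in $O_{v'}$, so the sum is at most $\eta\Delta^2$.

Suppose instead that the visit is incorrect. By (F2), $z=D^p4^q$ with $1\le|q|\le p$. For every $t\ge0$,
\[
16^t(D^{1-t}y_1-y_2)=\big(\tfrac{16}D\big)^tD\Delta+16^t(D^{p+1-t}4^q-1)y_2 .
\]
By \eqref{eq:gap} and the inequality $(a+b)^2\ge b^2/2-a^2$,
\[
J_D(g^*y)\ge\sigma^2(y_2^2/8-D^2\Delta^2).
\]
With \eqref{eq:cap}, the left side of \eqref{eq:G} is at most $\sigma^2D^2\Delta^2\le\eta\Delta^2$. \hfill$\bullet$

\subsection{Proof of Lemma \ref{lem:factor}}\label{app:factor}
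For an offer take $M=I$. For a move or a return, let $M$ be the matrix proper on track $1$. Put $X=M^{-1}M'$. We first check that $X_{12}\neq0$ and that the slope $\theta=(X_{22}+1)/X_{12}$ belongs to neither track. For $a>0$ with $a\ne1$,
\[
S_1\diag(a,a^{-1})S_1^{-1}=\begin{bmatrix}a_+&a_-\\a_-&a_+\end{bmatrix}=:\tilde a,
\]
where $a_\pm=(a\pm a^{-1})/2$ and $a_+>|a_-|>0$.

For an offer, $X=Z\tilde a$. So $X_{12}=a_-$ and $\theta=\Lambda^2+(a_++1)/a_-$. For a move or a return, $X=\tilde a^{-1}Z\tilde bZ^{-1}$ with $a,b\ne1$. Its second column is $\Lambda^2b_-(-a_-,a_+)^T+O(1)$, so $\theta\to-a_+/a_-$ as $\Lambda\to\infty$. In both cases the claim holds for large $\Lambda$.

Now set $K_2=XK_1^{-1}$, where
\[
K_1=\begin{bmatrix}\mu&0\\ \kappa&\mu^{-1}\end{bmatrix},\qquad \kappa=\theta\mu+\frac{X_{11}+1}{\mu X_{12}} .
\]
Then $\Tr K_2=X_{11}/\mu-\kappa X_{12}+X_{22}\mu=-\mu-\mu^{-1}$. As $\mu\to\infty$,
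\[
\frac{K_1}\mu\to\begin{bmatrix}1&0\\ \theta&0\end{bmatrix},\qquad \frac{K_2}\mu\to X\begin{bmatrix}0&0\\-\theta&1\end{bmatrix}.
\]
The kernels of these limits have slopes $\infty$ and $\theta$. Neither belongs to a track, so compactness gives the lower bound. \hfill$\bullet$

\subsection{Proof of Lemma \ref{lem:words}}\label{app:words}
Let $N$ be a multiple of $\nu(\nu^4-1)$ and of every denominator in the menus and the matrices $K_i$. Let $R=\Z[1/N]$. Write $E_{12}(a)$ and $E_{21}(a)$ for the upper and lower unipotent matrices with off-diagonal entry $a$.

\emph{The plant.} The number $a=1/(N(\nu-\nu^{-1}))$ is a unit of $R$. Put $E=E_{12}(1/N)$, $E'=E_{21}(-1/N)$, and
\[
F_o=\frac1a\begin{bmatrix}1&-1\\1&a^2-1\end{bmatrix},\qquad F_c=EF_o^{-2}.
\]
Both matrices lie in $\SL(R)$, and $F_o^2=\left[\begin{smallmatrix}0&-1\\1&a^2-2\end{smallmatrix}\right]$. Hence, for every $\Gamma$,
\begin{equation}\label{eq:blocks}
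A_cA_o^2=E,\qquad A_o^2A_c=E'.
\end{equation}

\emph{Products of these two blocks give all of $\SL(R)$.} The matrix $E^NE'^N$ has trace $1$, so it has order six. The semigroup generated by $E$ and $E'$ is therefore a group. For $b\in\{1,N\}$, it contains
\[
E_{12}(b)E_{21}(-1/b)E_{12}(b)=\begin{bmatrix}0&b\\-1/b&0\end{bmatrix},
\]
and so it contains $\diag(N,1/N)$. Conjugation by powers of this matrix gives all $E_{12}(b)$ and $E_{21}(b)$ with $b\in R$. These generate $\SL(R)$, because $R$ is a Euclidean domain.

\emph{The commutator.} Let $Y_0=F_oF_c$, $Y_1=F_cF_o$ and $K=Y_0^{-1}Y_1$. Then $K$ is conjugate to $E^{-1}F_o^{-1}EF_o$, whose trace is $2+(Na)^{-2}=\mu+\mu^{-1}$.

Every matrix in $\SL(R)$ with this trace is conjugate in $\SL(R)$ to $\diag(\mu,\mu^{-1})$. Indeed, $\mu-\mu^{-1}$ is a unit, so the spectral projections have entries in $R$. They split $R^2$ into two free modules of rank one, and a basis vector can be rescaled by a unit to give determinant one.

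So $K_1$ and $-K_2$ are conjugate to $K$ in $\SL(R)$. If $\pm K_i=GKG^{-1}$, then up to signs
\begin{equation}\label{eq:window}
\{I,K_i\}=GY_0^{-1}\{Y_0,Y_1\}G^{-1}.
\end{equation}

\emph{The harvests.} Each word has the form $(1,\text{core},1,4)$. The core is a string of single slots with harvest $0$ or $2$, and of \emph{windows} $(1,1)$. Let $2n$ be the total harvest of the core. At most $2n+4$ units are available before the last slot, so there are at most $n+3$ closures in the word.

Equality requires a full initial battery, no lost packet, and no overflow or other waste before the last slot. These conditions force a transmission in the first slot, which leaves level $1$. From level $1$, they force the following behavior.
\begin{itemize}
\item A slot with harvest $0$ is idle.
\item A slot with harvest $2$ has a transmission.
\item A window has exactly one transmission, in either slot.
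\end{itemize}
Each case restores level $1$. The last two slots then have transmissions. All these patterns are feasible with expenditures $0$ and $2$, and they leave a full battery.

For a two-element menu, use two windows and eight idle slots. With the three transmissions outside the core, their scalar factors in \eqref{eq:plant} multiply to $\Gamma^{-2}\Gamma^8\Gamma^{-6}=1$. Using the blocks \eqref{eq:blocks}, we can insert arbitrary elements of $\SL(R)$ before, between and after the windows. By \eqref{eq:window}, we can choose them so that the four patterns give $\pm M\{I,K_2\}\{I,K_1\}$.

For a one-element menu, do the same with no window and six idle slots, or five if the letter is damped. This proves (a). Every other closure pattern has $p\ge1$ fewer closures, which multiplies the scalar factor by $\Gamma^{3p}$. This proves (b). \hfill$\bullet$

\subsection{Proof of Proposition \ref{prop:dev}}\label{app:dev}
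Let $\|x\|_*^2=x_1^2+\Lambda^{-4}x_2^2$. For $y\in\Cone$, we have $|y|^2\le\|S_jy\|_*^2\le10|y|^2$. For vertices $v$ and nodes $u$, define
\begin{gather*}
V(\pm S_1y,v)=U_v(y),\qquad V(\pm S_0y,u)=Q_{u,0}(y),\\
V(\pm S_1y,v^\circ)=(U_v(y)+\delta Q(y))/4 .
\end{gather*}
These values lie between $c|y|^2$ and $\bar c|y|^2$, with constants independent of $k$ and $\Lambda$. Off the tracks, put $V(x,u)=c_0\|x\|_*^2$. We take $c_0$ independent of $k$ and $\Lambda$, and small enough that
\begin{equation}\label{eq:floor}
V(x,u)\ge c_0\|x\|_*^2\quad\text{for all }x\text{ and }u.
\end{equation}
Given the node, the next letter is independent of the past. So it suffices to show that the average over letters of the smallest attainable next value is at least $V(x,u)$.

\emph{Step 1: proper play on a track.} Let $x=\pm S_jy$. Since $U_{\vx{home}}=Q$, Lemma \ref{lem:weights} shows that the returns contribute exactly $C_{u,j}(y)$. On track $0$, the definition of the running costs then gives equality.

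At a vertex on track $1$, the moves contribute $\sum_e(U_{v'}+\delta Q)(g_ey)$. By \eqref{eq:run2} and \eqref{eq:sub}, the total is at least $U_v(y)$. At a gate on track $1$, the offer contributes $U_v(y)/4$ without stopping and $T_v(y)/4\ge U_v(y)/4$ with stopping. So the inequality holds for proper play.

\emph{Step 2: on a track, every other outcome is worse.} We compare outcomes letter by letter, omitting the common factor $s^2$. The proper value is at most $\bar c|y|^2$ for a move or offer, and at most $\bar c\Lambda^4|y|^2$ for a return.

An improper menu element reads $x$ in the wrong chart $S_{j'}$, and
\[
S_{j'}^{-1}S_jy=y\pm\tfrac12\Lambda^2(y_1+y_2)(1,-1)^T .
\]
It then applies a fixed matrix $\diag(a,a^{-1})$ with $a\ne1$, followed by a chart. For large $\Lambda$, the result has first coordinate at least $c\Lambda^2|y|$ in modulus, and slope within $\bar c$ of $0$ or of $\Lambda^2$.

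For a move or offer, \eqref{eq:floor} now gives a value of at least $c\Lambda^4|y|^2$. For a return, $R_i$ multiplies the modulus of the first coordinate by at least $\Lambda-\bar c$, so the value is at least $c\Lambda^6|y|^2$. Both exceed the proper values for large $\Lambda$.

Fix $\Lambda$. By Lemma \ref{lem:factor} and \eqref{eq:floor}, a spurious option has value at least $c\mu^2|y|^2$. This exceeds the proper value for large $\mu$.

Fix $\mu$ and the words of Lemma \ref{lem:words}. Every remaining outcome has value at least $c\Gamma^6|x|^2$, for every $x$. This exceeds the proper value for large $\Gamma$.

\emph{Step 3: off the tracks.} The first coordinates of $R_0x$ and $R_1x$ are $x_2+\Lambda x_1$ and $x_2-(\Lambda^2+\Lambda)x_1$. Let $b$ be the larger of their moduli, attained at $R_i$. Their difference gives $b\ge\Lambda^2|x_1|/2$. The number $x_2$ lies between them, so $b\ge|x_2|$. Thus $R_ix\in\X_1$, and
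\[
V(R_ix,\vx{home})\ge\tfrac34b^2\ge\tfrac3{20}\Lambda^4\|x\|_*^2 .
\]
The return $(i,3)$ has the menu $\{R_i\}$. For large $\Gamma$, its outcomes with fewer closures satisfy the same lower bound. Its weight is at least $c\Lambda^{-4}$. So this return alone contributes at least $c\|x\|_*^2$, with $c$ independent of $\Lambda$, $k$ and $c_0$. We take $c_0$ below this constant. \hfill$\bullet$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Part (ii).} Start the source in the last slot of a return, and let $z(t)=\Phi(t,0)x(0)$ with $x(0)$ deterministic. Let $\tau_p$ be the starting time of round $p\ge1$. Then $p\le\tau_p\le pT$, where $T$ bounds the word lengths. The plant matrices are invertible, so Proposition \ref{prop:dev} gives $\E|z(\tau_p)|^2\ge c|x(0)|^2$ for all $p$.

If the EHCS were stabilizable, summing \eqref{eq:z} over $p\le t\le pT$ would give
\[
c|x(0)|^2\le\frac{2\alpha\xi^p}{1-\xi}|x(0)|^2+\sum_{t=p}^{pT}b_t .
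\]
Taking $p$ large and then $|x(0)|$ large gives a contradiction.

\emph{Part (i): the policy.} Let $k\in\K$ and $\lambda=1$. By (F1), there is a sound path ending with a correct visit to a $\vx{halt}$ vertex. A \emph{plan} is a finite sequence of letters from $\vx{home}$. It consists of a prefix leading to $\vx{start}$, chosen below, followed by the moves and offers of this path.

The policy keeps a track in memory and always plays a matrix proper for it, using Lemma \ref{lem:words}(a). It works in \emph{episodes}, each of which begins at $\vx{home}$ on track $1$.
\begin{itemize}
\item While the source follows the plan, the policy does not stop.
\item If the source takes a challenge edge at a visit of value $D^n$, the policy stops at the gate reached after $n+1$ turns of the $\vx{check}$ loop.
\item If the source leaves the plan by any other move, the policy stops at the next gate.
\end{itemize}
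The episode ends at the first return that is not part of the plan.

This policy has finitely many states and reads only $L(t)$. To initialize it, stay idle until the current word ends, which fills the battery. Then play track $0$ until the first return.

\emph{Part (i): an episode contracts.} Consider the undisturbed plant, with an episode starting from $S_1y$, $y\in\Cone$. By \eqref{eq:run}, \eqref{eq:run2} and \eqref{eq:weights}, the expected change of the baseline $Q_{u,j}$ in a round of proper play is:
\begin{itemize}
\item $\phi_v$ at a vertex $v$ on track $1$;
\item $(T_v-Q_v)/4$ at a gate $v^\circ$ where the policy stops if the offer is drawn;
\item zero in every other case.
\end{itemize}

Conditional on following the plan to $\vx{start}$ and arriving with vector $y'$, the expected sum of the changes is a form $\Psi(y')$. It is a finite sum and does not depend on the prefix. At $y'=(\Theta^k,1)$, the charge at $\vx{start}$ vanishes, every challenge is stopped with equal coordinates, and the charge at $\vx{halt}$ is negative. So $\Psi<0$ on all nonzero vectors whose ratio $y_1'/y_2'$ lies in some open interval $\mathcal I$ containing $\Theta^k$.

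The return $(1,3)$ acts on track $1$ by $S_1^{-1}R_1S_1$, which is a strictly positive matrix up to sign. Its powers send all directions in $\Cone$ uniformly to its Perron direction, whose ratio $z^*$ is positive and finite. The numbers $4^a9^{-b}$ with $a,b\in\Z_{\ge0}$ are dense in $(0,\infty)$. Choose $a,b$ with $4^{a+1}9^{-b}z^*\in\mathcal I$.

Let the prefix consist of sufficiently many returns $(1,3)$, then $a$ and $b$ turns of the two $\vx{home}$ loops, then the edge to $\vx{start}$. It maps every nonzero $y\in\Cone$ to a vector with ratio in $\mathcal I$. Leaving the plan during the prefix causes no expected change of the baseline.

Write the product over an episode as $\pm S_1YS_1^{-1}$, where $Y$ is a nonnegative matrix. The episode ends almost surely. After a bounded number of rounds it has either ended or is on track $0$, where the baseline is nonnegative. Fatou's lemma and compactness therefore give $\xi_0<1$ with
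\[
\E\,Q(Yy)\le\xi_0Q(y)\quad\text{for all }y\in\Cone .
\]
Episodes are i.i.d., and $\|Y\|^2\le\bar c\,Q(Y(1,1)^T)$ for every nonnegative $Y$. So the product over $p$ episodes has mean squared norm at most $\bar c\,\xi_0^p$.

\emph{Part (i): stability.} The forms $Q_{u,0}$ and $C_{u,0}$ are positive definite. So on track $0$, the part of the expected baseline carried by paths that have not yet returned shrinks by a fixed factor in each round. Rounds have bounded length. Hence the expected sum of $\|\Phi\|^2$ over the slots of an episode, or of the initialization, is finite. Combined with the contraction over episodes, this gives
\[
\sum_{t\ge0}\E\|\Phi(t,0)\|^2<\infty
\]
from every reachable state of the finite Markov chain formed by the source and the policy's memory.

For a finite MJLS, this summability is equivalent to exponential mean-square stability, and to the second moment operator having spectral radius less than one \cite[Theorem 3.9]{Costa}. The chain and the battery levels do not depend on $\lambda$, and the operator depends continuously on $\lambda$. So for each $\lambda$ sufficiently close to $1$, there are $\alpha$ and $\xi<1$ with $\E\|\Phi(t,s)\|^2\le\alpha\xi^{t-s}$.

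The switching is independent of $x(0)$ and of the disturbances, which have mean zero. Summing their contributions gives \eqref{eq:stab} with $M=\alpha/(1-\xi)$. \hfill$\bullet$

\end{document}
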